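# A Short Proof of the Slicing Theorem for Combined Qualitative Constraint Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The slicing theorem of Cohen-Solal, Bouzid, and Niveau gives conditions under which algebraic consistency implies satisfiability in a combination of qualitative formalisms. It concerns complete formalisms and sets of relations that are $\circ\cap$-closed, atomizable and dissociable, with minimal slices and satisfiable projection-consistent members. We derive it from one extremal argument in which projections do not occur, and we need dissociability only on three variables. The same argument gives a direct proof of the weakened slicing theorem, which treats superdistributive projections arranged along a tree. We also make explicit a condition that the original proof uses tacitly: the basic relations supplied by atomizability must have their converses in the set. This is automatic for subclasses and for sets containing all basic relations, and we show that the theorem is false without it.

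## 1. Introduction

Qualitative descriptions of time and space often mix several languages, scales, or instants. Cohen-Solal, Bouzid, and Niveau (2017, 2026) model all these mixtures by *multi-algebras*. A description is then a tuple of classical constraint networks, its *slices*, linked by *projections*. Solving the slices separately is not enough, since the answers may disagree.

**Example 1.** Suppose that one of two regions is a proper part of the other, and that their sizes differ. The topological slice allows "$x$ is a proper part of $y$", and the size slice allows "$x$ is larger than $y$". No pair of regions satisfies both choices.

Their *slicing theorem* says when compatible choices exist. It is the substantial one of their two tractability theorems; the other, the *refinement theorem*, follows at once from its hypotheses.

We give a simpler proof of the slicing theorem. We consider the refinements of a network that use only projection-consistent relations of the given set, and whose slices have scenarios closed under composition, compatible or not. We take a smallest one. Closing a triangle cannot shrink it, so it is closed under composition. Fixing a label cannot shrink it, so it is a scenario. No sequence of networks has to be constructed and kept algebraically consistent, and no closure of a whole network is needed to find the scenario.

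Section 2 recalls the framework and earlier work. Section 3 contains the extremal argument. Section 4 deduces the slicing theorem and recalls the refinement theorem, and Section 5 treats tree multi-algebras. Section 6 discusses the condition on converses and concludes. All proofs start from the definitions.

## 2. Background and Related Work

The notions in this section are those of Cohen-Solal et al. (2026), with lighter notation.

### 2.1 Multi-algebras and Networks

Let $\mathcal A_1,\dots,\mathcal A_m$ be finite non-associative relation algebras (Maddux, 1982). In particular, each is a finite Boolean algebra with an involutive automorphism $r\mapsto\bar r$ (converse) and a monotone composition $\circ$ satisfying $\overline{r\circ s}=\bar s\circ\bar r$.

**Definition 2.** A *multi-algebra* is the product $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ together with *projections* $p_{ij}\colon\mathcal A_i\to\mathcal A_j$ ($i\ne j$) that commute with binary union and converse. Operations and inclusion are componentwise, and $\top$ is the largest relation. A relation $R\in\mathcal A$ is:

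- *basic* if all its components are atoms;
- *trivially inconsistent* if some component is empty;
- *closed under projection* if $R_j\subseteq p_{ij}R_i$ for all $i\neq j$;
- *$\pi$-consistent* if it is closed under projection and not trivially inconsistent.

The relation $\pi R$ results from repeating the steps $R_j\leftarrow R_j\cap p_{ij}R_i$ until nothing changes.

**Definition 3.** A *network* $N$ on a finite set of variables has a label $N^{xy}\in\mathcal A$ for all distinct $x,y$, with $N^{yx}=\overline{N^{xy}}$. Changing a label therefore also changes the opposite one. The network is:

- *over* $\mathcal S\subseteq\mathcal A$ if all its labels lie in $\mathcal S$;
- a *scenario* if all its labels are basic;
- *trivially inconsistent* if one of its labels is;
- *closed under composition* if $N^{xz}\subseteq N^{xy}\circ N^{yz}$ for all distinct $x,y,z$;
- *algebraically closed* if, in addition, its labels are closed under projection;
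- *algebraically consistent* if it is algebraically closed and not trivially inconsistent.

Networks are compared label by label. The *slices* $N_i$ and $\mathcal S_i$ consist of the $i$-th components. A *triangle* is a network on three variables.

The *composition closure* repeats the steps $N^{xz}\leftarrow N^{xz}\cap(N^{xy}\circ N^{yz})$ until nothing changes. The *algebraic closure* also uses the steps $N^{xy}\leftarrow\pi N^{xy}$. All steps are monotone, which gives the following standard fact (see Apt, 1999).

> $(*)$ If $T\subseteq N$ and the steps of a closure leave $T$ unchanged, then the closure of $N$ still contains $T$.

### 2.2 Semantics

**Definition 4.** A *sequential formalism* $(\mathcal A,\mathcal U,\varphi)$ assigns to each $R\in\mathcal A$ a binary relation $\varphi(R)$ on a non-empty set $\mathcal U$, such that

$$\varphi(R)=\bigcup_{B\subseteq R,\ B\text{ basic}}\varphi(B),\qquad \varphi(R\cap R')=\varphi(R)\cap\varphi(R'),\qquad \varphi(\bar R)=\varphi(R)^{-1},$$

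$$\varphi(\pi R)=\varphi(R),\qquad \varphi(R\circ R')\supseteq\bigl(\varphi(R)\circ\varphi(R')\bigr)\cap\varphi(\top).$$

A relation $R$ is *satisfiable* if $\varphi(R)\ne\varnothing$. A network $N$ is *satisfiable* if it has a *solution*, that is, a family $(u_x)$ with $(u_x,u_y)\in\varphi(N^{xy})$ for all distinct $x,y$. The formalism is *complete* if its algebraically closed scenarios are satisfiable.

By the first axiom $\varphi$ is monotone, so a network containing a satisfiable network is satisfiable. Classical formalisms are the case $m=1$. When we speak of satisfiability in a slice, $\mathcal A_i$ carries such a classical interpretation.

### 2.3 Subsets of Relations

**Definition 5.** A set $\mathcal S\subseteq\mathcal A$ is:

- a *subclass* if it is closed under composition, intersection, and converse;
- *$\circ\cap$-closed* if $(R\circ R')\cap R''\in\mathcal S$ for all $R,R',R''\in\mathcal S$;
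- *$\pi$-closed* if $\pi R\in\mathcal S$ for all $R\in\mathcal S$;
- *atomizable* if each satisfiable $R\in\mathcal S$ contains a satisfiable basic relation $B$ with $B,\bar B\in\mathcal S$;
- *algebraically tractable* if a network over $\mathcal S$ is satisfiable exactly when its algebraic closure is not trivially inconsistent.

A network is *dissociable* if closing it under projection and then under composition yields an algebraically consistent or a trivially inconsistent network.

A slice $\mathcal S_i$ is *minimal* if, whenever $L$ is the closure of a network over $\mathcal S_i$ and $b\subseteq L^{xy}$ is an atom, $L$ contains a satisfiable scenario with label $b$ on $xy$.

The printed definition of atomizability mentions only $B\in\mathcal S$. The two versions agree when $\mathcal S$ is closed under converse or contains all basic relations. The original proof needs $\bar B\in\mathcal S$ when it writes $B$ on an edge, and Example 9 shows that this cannot be avoided.

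### 2.4 Related Work

The algebraic closure of multi-algebras extends the bipath-consistency method of Gerevini and Renz (2002). Minimal networks go back to Montanari (1974), and Long and Li (2015) provide many minimal subclasses. Reduction by refinement is due to Renz (1999).

The closest work is the proof of the slicing theorem by Cohen-Solal et al. (2026), which extends their 2017 result. It repeatedly fixes a label, closes the whole network under composition, and shows that algebraic consistency is restored. The idea of using minimality to fix a label is theirs, and we keep it. The theorem has since been restated and applied (Cohen-Solal, 2026), but we know of no other proof.

## 3. Witnesses of Networks

We first collect what we need from the semantics in one lemma.

**Lemma 6.** *In a sequential formalism:*

1. *every satisfiable basic relation is closed under projection;*
2. *every satisfiable network contains an algebraically closed scenario.*

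*Proof.* Let $B$ be basic. If $\varphi(B)$ meets $\varphi(R)$, then $\varphi(B\cap R)\neq\varnothing$, so $B\cap R$ contains a basic relation, and hence $B\subseteq R$. Taking $R=\pi B$ gives (1).

Given a solution of $N$, the first axiom provides a scenario $T\subseteq N$ admitting this solution. Its labels are closed under projection by (1). Taking $B=T^{xz}$ and $R=T^{xy}\circ T^{yz}$ shows that it is closed under composition. ∎

We now set the projections aside.

**Definition 7.** A *witness* of a network $N$ is a scenario $T\subseteq N$ that is closed under composition.

A witness amounts to an independent choice in each slice, and it need not be satisfiable. The next proposition finds a witness whose labels lie in a prescribed set.

**Proposition 8.** *Let $\mathcal K\subseteq\mathcal A$ be closed under converse, and suppose that:*

- *(K1) if a triangle over $\mathcal K$ has a witness, then its composition closure is over $\mathcal K$;*
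- *(K2) every member of $\mathcal K$ contains a basic member of $\mathcal K$;*
- *(K3) every slice $\mathcal K_i$ is minimal.*

*Then every network $N$ over $\mathcal K$ that is closed under composition has a witness over $\mathcal K$.*

*Proof.* Applying (K3) in each slice, and Lemma 6(2) with $m=1$, gives the following.

> $(\dagger)$ If $M$ is over $\mathcal K$ and closed under composition, and $B\subseteq M^{xy}$ is basic, then $M$ has a witness with label $B$ on $xy$.

We may assume that $N$ has at least two variables, so it has a witness by (K2) and $(\dagger)$. Among the networks $M\subseteq N$ that are over $\mathcal K$ and have a witness, choose one with the fewest atoms in its labels.

Replace any triangle of $M$ by its composition closure. The result is over $\mathcal K$ by (K1) and has a witness by $(*)$, so it equals $M$. Thus $M$ is closed under composition.

Replace any label of $M$ by a basic member of $\mathcal K$ that it contains. The result is over $\mathcal K$ and has a witness by $(\dagger)$, so it equals $M$. Thus $M$ is a scenario, and it is the required witness. ∎

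## 4. Tractability of the Satisfiability Decision

### 4.1 Tractability by Slicing

In the original statement, (D2) is required of networks of every size. The version below therefore contains it.

**Slicing theorem.** *Let $\mathcal S$ be a $\circ\cap$-closed atomizable subset of a complete sequential formalism. Suppose that:*

- *(D1) every slice $\mathcal S_i$ is minimal;*
- *(D2) every triangle over $\mathcal S$ is dissociable;*
- *(D3) every $\pi$-consistent member of $\mathcal S$ is satisfiable.*

*Then every algebraically consistent network over $\mathcal S$ is satisfiable. If $\mathcal S$ is also $\pi$-closed, it is algebraically tractable.*

*Proof.* Let $\mathcal K$ be the set of $\pi$-consistent relations $R$ with $R,\bar R\in\mathcal S$. It is closed under converse, because projections commute with converse. It satisfies the conditions of Proposition 8:

- (K1) The composition closure of a triangle over $\mathcal K$ is over $\mathcal S$, by $\circ\cap$-closure, and it keeps any witness, by $(*)$. The triangle was already closed under projection, so (D2) makes this closure algebraically consistent, hence over $\mathcal K$.
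- (K2) This follows from (D3), atomizability, and Lemma 6(1).
- (K3) This follows from (D1), since $\mathcal K_i\subseteq\mathcal S_i$.

An algebraically consistent network over $\mathcal S$ is over $\mathcal K$, so it has a witness over $\mathcal K$. That witness is an algebraically closed scenario, and it is satisfiable by completeness. Hence so is the network.

Now let $\mathcal S$ be $\pi$-closed, and let $N$ be a network over $\mathcal S$ with algebraic closure $C\subseteq N$. Every step of the closure stays over $\mathcal S$. So if $C$ is not trivially inconsistent, it is satisfiable by the first conclusion, and so is $N$. Conversely, if $N$ is satisfiable, then $C$ contains a scenario by Lemma 6(2) and $(*)$. ∎

### 4.2 Tractability by Refinement

For completeness we include the companion theorem. Its proof is the original one.

**Refinement theorem.** *In a sequential formalism, let $H\colon\mathcal S\to\mathcal S'$ satisfy $H(R)\subseteq R$. Suppose that:*

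- *(A1) applying $H$ to all labels of an algebraically consistent network $N$ over $\mathcal S$ gives an algebraically consistent network $H(N)$;*
- *(A2) algebraically consistent networks over $\mathcal S'$ are satisfiable.*

*Then algebraically consistent networks over $\mathcal S$ are satisfiable. If $\mathcal S$ is also $\pi$-closed and $\circ\cap$-closed, it is algebraically tractable.*

*Proof.* Such a network $N$ contains $H(N)$, which is satisfiable. The last paragraph of the preceding proof gives the second conclusion. ∎

## 5. Application to Tree Multi-algebras

For the combination of size and topology, Cohen-Solal et al. (2026) use a *weakened slicing theorem*, whose conditions are easier to check. They reach it through about a dozen further statements on bi-slices, dissociability, trees, and weakened formalisms. Since Proposition 8 does not mention projections, we can instead apply it with another set $\mathcal K$.

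An *anti-tree* on $\{1,\dots,m\}$ is a tree whose arcs point toward a root. For an arc $k\to l$ and $r\in\mathcal A_l$, let $q_{lk}r$ be the union of the atoms $b$ of $\mathcal A_k$ such that $p_{kl}b$ meets $r$. Along a path of the tree we compose $p_{kl}$ for arcs traversed forward and $q_{lk}$ for arcs traversed backward. The anti-tree is *plenary* if, for all $i\ne j$, the composite from $i$ to $j$ sends every atom $b$ into $p_{ij}b$.

A *tree weakening* $\mathcal A'$ of $\mathcal A$ is the same product with projections satisfying $p'_{ij}b\supseteq p_{ij}b$ for all atoms $b$, with equality on the arcs of some plenary anti-tree of $\mathcal A$.

The original statement imposes (T1)–(T3) below on all projections of $\mathcal A'$. We need them only on the arcs.

**Weakened slicing theorem.** *Let $(\mathcal A,\mathcal U,\varphi)$ be a complete sequential formalism and $\mathcal A'$ a tree weakening of $\mathcal A$. Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$, where each $\mathcal S_i$ is a minimal subclass containing all atoms. Suppose that for each arc $k\to l$ of the associated anti-tree, with $p=p_{kl}$, and for all non-empty $r,s\in\mathcal S_k$:*

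- *(T1) $pr\in\mathcal S_l$;*
- *(T2) $pr\circ ps\subseteq p(r\circ s)$ if $r\circ s\ne\varnothing$;*
- *(T3) $pr\cap ps\subseteq p(r\cap s)$ if $r\cap s\neq\varnothing$.*

*Then $\mathcal S$ is algebraically tractable, whether the closure is computed in $\mathcal A$ or in $\mathcal A'$.*

*Proof.* Let $\mathcal K$ consist of the $R\in\mathcal S$ that have no empty component and satisfy $R_l\subseteq p_{kl}R_k$ for every arc $k\to l$. It is closed under converse and satisfies (K3).

For (K1), each step in the closure of a triangle with a witness produces a relation $Q=(R\circ R')\cap R''$ with no empty component. If $R,R',R''\in\mathcal K$, then $Q\in\mathcal S$, and on every arc (T2) and (T3) give
$$Q_l\subseteq(pR_k\circ pR'_k)\cap pR''_k\subseteq p(R_k\circ R'_k)\cap pR''_k\subseteq pQ_k .$$
So every step stays over $\mathcal K$.

For (K2), let $R\in\mathcal K$. Choose an atom of $R$ at the root and work outward. On an arc $k\to l$, once an atom $B_l\subseteq R_l\subseteq p_{kl}R_k$ is chosen, some atom $B_k\subseteq R_k$ has $B_l\subseteq p_{kl}B_k$. The resulting basic relation lies in $\mathcal K$.

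Moreover, every basic $B\in\mathcal K$ is closed under projection in $\mathcal A$. Indeed, on each arc we have $B_l\subseteq p_{kl}B_k$, and thus also $B_k\subseteq q_{lk}B_l$. Following the path from $i$ to $j$ in the plenary anti-tree gives $B_j\subseteq p_{ij}B_i$.

Now let $N$ be over $\mathcal S$, and let $C$ be its algebraic closure in $\mathcal A$ or in $\mathcal A'$. Suppose that $C$ is not trivially inconsistent. Close $N$ under composition and under the steps $R_l\leftarrow R_l\cap p_{kl}R_k$ for the arcs only. By $(*)$ the result contains $C$, so no component becomes empty. By (T1) it stays over $\mathcal S$, so it is over $\mathcal K$. Proposition 8 gives it a witness over $\mathcal K$, which is algebraically closed in $\mathcal A$ and hence satisfiable. So $N$ is satisfiable.

Conversely, a satisfiable $N$ contains a scenario that is algebraically closed in $\mathcal A$, by Lemma 6(2), and therefore in $\mathcal A'$. By $(*)$, $C$ contains this scenario. ∎

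The chain of inclusions for (K1) and the two tree arguments come from Cohen-Solal et al. (2026), and the outward choice of atoms is the classical argument of Freuder (1982). What disappears is the passage through dissociability, bi-slices, and the semantics of weakened formalisms.

## 6. Discussion and Conclusion

### 6.1 Limitations

Our definition of atomizability asks for $\bar B\in\mathcal S$. The next example shows that the slicing theorem is false if this is omitted. As in Definition 3 and in Cohen-Solal (2026), a network is over $\mathcal S$ when the labels of all ordered pairs lie in $\mathcal S$.

**Example 9.** Let $\mathcal A_1$ be the point algebra. Let $\mathcal A_2$ be the algebra of subsets of $\mathbb Z_3$, with addition as composition and negation as converse. The slices have their usual interpretations, on $\mathbb R$ and on $\mathbb Z_3$. Let $p_{12}$ send every atom to $\mathbb Z_3$, and let $p_{21}$ send $0,1,2$ to $=,<,>$ respectively.

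Take $\mathcal U=\{0,1\}$, with $(u,v)\in\varphi(R)$ when $u\,R_1\,v$ and $v-u\in R_2$ modulo 3. The satisfiable basic relations are $(=,0)$, $(<,1)$ and $(>,2)$. These are exactly the basic relations closed under projection, and we obtain a sequential formalism. It is complete: an algebraically closed scenario is a total preorder with no chain $x<y<z$, because $1+1\ne1$.

Put $D=\{\varnothing,\{0\},\{1\},\{2\},\mathbb Z_3\}$ and
$$\mathcal S=\{(\neq,\mathbb Z_3),\ (\neq,\varnothing)\}\cup\{(<,r)\mid r\in D\}.$$

- The set $\mathcal S$ is $\circ\cap$-closed. Indeed, $D$ is closed under sums and intersections. The first component of $(R\circ R')\cap R''$ is $<$ unless $R''$ and one of $R,R'$ have first component $\neq$. In that case the result is $(\neq,\mathbb Z_3)$ or $(\neq,\varnothing)$.
- Both slices are minimal. Networks over $\mathcal S_1$ use only $\neq$. Networks over $D$ are systems of equations $v-u=c$, and the closure finds all differences that they imply.
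- Every network over $\mathcal S$ is dissociable. It uses only $(\neq,\mathbb Z_3)$ and $(\neq,\varnothing)$, so it is already algebraically consistent or trivially inconsistent.
- Every member of $\mathcal S$ that is $\pi$-consistent or satisfiable contains the satisfiable basic relation $(<,1)\in\mathcal S$.

Yet the triangle labelled $(\neq,\mathbb Z_3)$ everywhere is algebraically consistent and has no solution in $\{0,1\}$.

The example does not affect subclasses or sets containing all basic relations.

### 6.2 Conclusion

Both forms of the slicing theorem follow from one fact: under (K1)–(K3), a smallest refinement over $\mathcal K$ that has a witness is itself a witness. Projections serve only to define $\mathcal K$, and dissociability and superdistributivity are two ways of obtaining (K1). For the slicing theorem, this replaces the iterative construction and its supporting propositions by Lemma 6 and Proposition 8. For the weakened form, it also removes most of the intermediate theory. We claim no simplification of the refinement theorem.
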